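\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\VX}{V^{\rm XL}}
\newcommand{\VP}{V^{\rm prop}}
\newcommand{\VC}{V^{\rm comb}}
\newcommand{\VA}{V^{\rm all}}

\begin{document}

\title{The Worst-Case Loss from Pure Excess-of-Loss Reinsurance for Two Collaborating Lines: Sharp Orders in the Cram\'er--Lundberg Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurer runs two independent business lines, moves capital freely between them, buys reinsurance at each line's own safety loading, and maximizes weighted discounted dividends until ruin. Boonen and Dela Vega proved that, in the diffusion approximation, restricting this insurer to pure excess-of-loss contracts costs nothing. We determine, up to absolute constants, how much the restriction can cost in the Cram\'er--Lundberg model. Suppose that both loadings are at least $\kappa$. As $\kappa\downarrow0$, the largest factor by which a proportional component can raise the optimal value has exact order $1/(\kappa\ln(1/\kappa))$. For arbitrary per-claim contracts, the exact order is $1/(\kappa\sqrt{\ln(1/\kappa)})$. The upper bounds hold for all claim-size distributions with finite mean, all initial reserves, and both bounded and unbounded dividend rates. The matching examples have two claim sizes. The first uses proportional reinsurance alone, so the classical ranking of the two contract types can be reversed by an arbitrarily large factor. For every pair of positive loadings, we also give an example in which pure excess-of-loss reinsurance is strictly suboptimal.
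\end{abstract}

\noindent\textbf{Keywords}: optimal dividends, excess-of-loss reinsurance, proportional reinsurance, collaborating lines, Cram\'er--Lundberg model, worst-case bounds.

\section{Introduction}

Following \citet{definetti}, an insurance company is often valued by the expected discounted dividends that it can pay before ruin. A company that can buy reinsurance must choose a form of contract as well as an amount of cover. The two standard forms are proportional and excess-of-loss reinsurance, and they can be combined as in \citet{centeno}.

For diffusion models the choice is well understood. \citet{asmussen} show that excess-of-loss reinsurance dominates proportional reinsurance in the dividend problem for one line. \citet{chen} obtain the optimality of excess-of-loss contracts for two dependent classes of business. Lines that support each other through capital transfers are studied by \citet{albrecher} and, with proportional reinsurance, by \citet{bdz}. For two such lines, \citet[Proposition 3.2]{bd} prove that every combination of the two contract types is dominated by pure excess-of-loss reinsurance, whether or not the dividend rates are bounded. Their Remark 3.3 extends this to all per-claim contracts. They caution that the argument uses the diffusion approximation, and they propose the Cram\'er--Lundberg (CL) model for further study.

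For the CL model with one line, \citet{azcue} characterize the value function for general families of contracts as a viscosity solution, and \citet{mnif} treat excess-of-loss contracts. \citet{bauerle}, with proportional reinsurance, and \citet{cohen}, without reinsurance, prove convergence to the diffusion value when a fixed claim-size distribution is rescaled. We are not aware of earlier work that determines the worst-case ratio between the dividend values of the contract families considered here.

We ask how much of the reduction of \citet{bd} survives in the CL model. One might hope that pure excess-of-loss reinsurance always earns a fixed fraction of the optimal value. We show that it does not, and we find the order of the fraction that it does guarantee. As in their paper, the lines are independent, transfers are free, and reinsurance is cheap, meaning that the reinsurer uses the loading of the ceding line. Our contributions are as follows.
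\begin{enumerate}
\item For a small common loading $\kappa$, we construct models with two claim sizes in which, at small reserves, proportional reinsurance beats every dynamic excess-of-loss strategy by a factor of order $1/(\kappa\ln(1/\kappa))$. In a second family, a fixed single-layer contract wins by a factor of order $1/(\kappa\sqrt{\ln(1/\kappa)})$ (Theorem \ref{thm:examples}).
\item We show that no choice of positive loadings makes the exact reduction valid for all claim-size distributions (Theorem \ref{thm:strict}).
\item We prove that both orders are the largest possible when the loadings are at least $\kappa$, the first among combined contracts and the second among all per-claim contracts (Theorem \ref{thm:upper}). The claim sizes only need finite means.
\end{enumerate}

Several ingredients come from earlier work. Limited liability is known to discourage insurance against ruinous losses \citep{huberman}, and a related effect leads to the truncated stop-loss contracts of \citet{gajek}. Retentions proportional to the reserve, and the associated power functions, appear in the diffusion solutions of \citet{hojgaard} and \citet[Remark 5.4]{bd}. We bound CL values by sub- and supersolutions, as \citet{azcue} and \citet{cohen} do.

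Section \ref{sec:model} sets up the problem. Section \ref{sec:loss} states the lower bounds and Section \ref{sec:guarantee} the matching upper bounds. Section \ref{sec:num} evaluates the examples numerically, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} concludes. The verification lemma is proved in Appendix \ref{app}.

\section{Model}\label{sec:model}

The claims of Line $i$, $i=1,2$, are described by a Poisson random measure $N_i(dt,dy)$ with intensity $dt\,\nu_i(dy)$. Here $\nu_i$ is the claim frequency times the claim-size distribution. It is a nonzero finite measure on $(0,\infty)$ with finite first moment. The measures $N_1$ and $N_2$ are independent, and we use their augmented natural filtration. Line $i$ has safety loading $\kappa_i>0$, so the total premium rate before reinsurance is
\[
p:=\sum_{i=1}^2(1+\kappa_i)\int y\,\nu_i(dy).
\]

A \emph{contract} is a measurable function $h$ with $0\le h(y)\le y$, giving the retained part of a claim of size $y$. It leaves Line $i$ with the premium rate $(1+\kappa_i)\int h\,d\nu_i$. With $\theta\in(0,1]$ and $\pi\in[0,\infty]$, we consider four classes:
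\[
{\rm XL}:\ h(y)=y\wedge\pi,\qquad {\rm prop}:\ h(y)=\theta y,\qquad {\rm comb}:\ h(y)=\theta y\wedge\pi,\qquad {\rm all}:\ \text{every contract}.
\]
Let $C_i$ denote the cumulative dividends of Line $i$, and $L_i$ the cumulative transfers that it receives.

\begin{definition}
A strategy $u=(h_1,h_2,C_1,C_2,L_1,L_2)$ is admissible for a class $\mathcal K$ if:
\begin{itemize}
\item[(i)] $h_i(t,y)$ is a predictable random field, and $h_i(t,\cdot)\in\mathcal K$ for all $t$;
\item[(ii)] $C_i$ and $L_i$ are adapted, nondecreasing and right-continuous, and vanish at time $0-$;
\item[(iii)] when dividend rates are bounded, $C_i(t)=\int_0^tc_i(s)\,ds$ with $0\le c_i\le\overline c_i$, for given $\overline c_i\in(0,\infty)$.
\end{itemize}
For unbounded dividend rates we drop (iii) and write $\overline c_1=\overline c_2=\infty$.
\end{definition}

The reserve of Line $i$ starts from $X_i(0-)=x_i\ge0$ and satisfies
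\[
dX_i(t)=(1+\kappa_i)\int h_i(t,y)\,\nu_i(dy)\,dt-\int h_i(t,y)\,N_i(dt,dy)-dC_i(t)+dL_i(t)-dL_{3-i}(t).
\]
Ruin occurs at $\tau:=\inf\{t\ge0:X_1(t)\wedge X_2(t)<0\}$. Given a discount rate $\delta>0$ and a weight $a\in(0,1)$, the insurer maximizes
\[
J(u):=\E\left[a\int_{[0,\tau)}e^{-\delta t}dC_1(t)+(1-a)\int_{[0,\tau)}e^{-\delta t}dC_2(t)\right].
\]
We label the lines so that $a\le\frac12$.

A transfer may be made at the instant of a claim, as in \citet{albrecher}. Transfers do not affect $X:=X_1+X_2$, and they can keep $X_1=X_2$. We may therefore take $\tau$ to be the first time at which $X<0$. The supremum of $J$ for the class $\mathcal K$ is then a nondecreasing function $V^{\mathcal K}(x)$ of $x=x_1+x_2$, and
\[
\max\{\VX,\VP\}\le\VC\le\VA .
\]
In the diffusion approximation, $\VX=\VC=\VA$ \citep{bd}.

Write $C:=C_1+C_2$ and $T_b:=\inf\{t\ge0:X(t)\ge b\}$, with $T_\infty=\infty$. Since $X$ has no upward jumps, it reaches a higher level without overshoot. For a pair of contracts $h=(h_1,h_2)$, define
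\begin{equation}\label{eq:gen}
\Lc^hf(x):=\sum_{i=1}^2\int\Big[(1+\kappa_i)h_i(y)f'(x)+f(x-h_i(y))-f(x)\Big]\nu_i(dy)-\delta f(x).
\end{equation}

\begin{lemma}[Verification lemma]\label{lem:ver}\leavevmode
\begin{itemize}
\item[(i)] Let $f:\mathbb R\to[0,\infty)$ be nondecreasing, with a $C^1$ restriction to $[0,\infty)$. Let $b\in(0,\infty]$ and $\omega>0$. Suppose that, on $[0,b)$, we have $f'\ge\omega$ and $\Lc^hf\le0$ for all $h\in\mathcal K^2$. Then every strategy for $\mathcal K$ with initial reserve $x\in[0,b)$ satisfies
\[
\omega\,\E\int_{[0,\tau\wedge T_b)}e^{-\delta t}dC(t)+f(b)\,\E[e^{-\delta T_b};T_b<\tau]\le f(x),
\]
where the second term is omitted if $b=\infty$.
\item[(ii)] Let $I=[0,b]$ or $I=(0,b]$, with $0<b<\infty$. Let $f\ge0$ be bounded and $C^1$ on $I$, and zero to the left of $I$, with $f(b)>0$ and $f'(b)>0$. Let $h^x$, $x\in I$, be a feedback pair of contracts whose premium rate is Lipschitz in $x$, and suppose that $\Lc^{h^x}f(x)\ge0$ on $I$. If these contracts are used from $x\in I$ without dividends, then
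\[
\E[e^{-\delta T_b};T_b<\tau]\ge f(x)/f(b).
\]
If instead the premium is paid out whenever $X=b$, then $\E\int_{[0,\tau)}e^{-\delta t}dC(t)\ge f(x)/f'(b)$.
\end{itemize}
\end{lemma}

\section{The Loss from Pure Excess-of-Loss Reinsurance}\label{sec:loss}

In this section, $a$, $\delta$, $\overline c_1$ and $\overline c_2$ are arbitrary and fixed. A \emph{two-point model} is one in which $\nu_1=\nu_2$ is concentrated on two claim sizes. We denote the smaller size by $\varepsilon$.

\begin{theorem}\label{thm:examples}
For every sufficiently small $\kappa>0$, the following hold with $\kappa_1=\kappa_2=\kappa$.
\begin{enumerate}
\item There is a two-point model in which, for all $x\ge0$,
\[
\VX(x)\le(4e+o(1))\,\kappa\ln(1/\kappa)\left(1+\frac x\varepsilon\right)\VP(0).
\]
\item There is a two-point model in which, for all $x\ge0$,
\[
\VX(x)\le(4\sqrt e+o(1))\,\kappa\sqrt{\ln(1/\kappa)}\left(1+\frac x\varepsilon\right)\VA(0).
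\]
This remains true if $\VA(0)$ is replaced by the value of the fixed contract $h(y)=(y-\varepsilon)^+$.
\end{enumerate}
The terms $o(1)$ depend only on $\kappa$ and vanish as $\kappa\downarrow0$.
\end{theorem}

The gap is not confined to a zero initial reserve. In part 1, an insurer restricted to excess-of-loss contracts needs capital of order at least $\varepsilon/(\kappa\ln(1/\kappa))$ to match a proportional insurer that starts with nothing. The winning contracts in both parts have nondecreasing retained and ceded amounts.

The examples have frequent small claims and rare large ones. The large claims are profitable for shareholders, who collect the premium and do not pay the deficit at ruin. An excess-of-loss contract can keep this profit only by retaining every small claim in full, which makes early ruin likely when the reserve is low. A proportional contract scales the small claims down to the reserve and keeps the same share of the profit.

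The shape of the claim-size distribution changes with $\kappa$, so there is no conflict with the limit theorems cited in the introduction. A strict loss also occurs without any smallness assumption on the loadings.

\begin{theorem}\label{thm:strict}
For every $\kappa_1,\kappa_2>0$, there is a two-point model in which $\VC(\varepsilon/2)>\VX(\varepsilon/2)$.
\end{theorem}

\section{Distribution-Free Guarantees}\label{sec:guarantee}

The next theorem shows that no choice of claim distributions, weights or dividend bounds improves on Theorem \ref{thm:examples} by more than a constant factor.

\begin{theorem}\label{thm:upper}
Let $0<\kappa\le\frac12$. In every model of Section \ref{sec:model} with $\kappa_1,\kappa_2\ge\kappa$, with bounded or unbounded dividend rates, and for every $x\ge0$,
\begin{align}
\VA(x)&\le\frac{47}{\kappa\sqrt{\ln(1/\kappa)}}\,\VX(x),\label{eq:all}\\
\VC(x)&\le\frac{K}{\kappa\ln(1/\kappa)}\,\VX(x),\label{eq:comb}
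\end{align}
where $K$ is an absolute constant.
\end{theorem}

Our proof gives $K=2^{29}$, so \eqref{eq:comb} identifies an order of growth and is not a useful numerical estimate. Theorems \ref{thm:examples} and \ref{thm:upper} together give the following.

\begin{corollary}
Fix $a$, $\delta$, $\overline c_1$ and $\overline c_2$. Let $R^{\mathcal K}(\kappa)$ be the supremum of $V^{\mathcal K}(x)/\VX(x)$ over all $x\ge0$, all $\nu_1,\nu_2$, and all $\kappa_1,\kappa_2\ge\kappa$. As $\kappa\downarrow0$,
\[
R^{\rm comb}(\kappa)\asymp R^{\rm prop}(\kappa)\asymp\frac1{\kappa\ln(1/\kappa)},\qquad
R^{\rm all}(\kappa)\asymp\frac1{\kappa\sqrt{\ln(1/\kappa)}},
\]
where $\asymp$ means that the ratio of the two sides lies between positive absolute constants.
\end{corollary}

\begin{remark}
The two orders differ because a combined contract is a rescaled excess-of-loss contract: $\theta y\wedge\pi=\theta\,(y\wedge(\pi/\theta))$. If it makes the reserve grow quickly at the level $x$, then a pure excess-of-loss contract does so at the level $x/\theta$. Lemma \ref{lem:transfer} turns this observation into a lower bound on $\VX$.
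\end{remark}

\section{Numerical Examples}\label{sec:num}

Consider two identical lines with loading $\kappa$ and unbounded dividend rates. Together they have claims of size $1$ at rate $1$, and claims of size $P/q$ at rate $q=\delta/100$. Table \ref{tab} evaluates the explicit bounds of Lemmas \ref{lem:XLupper} and \ref{lem:prop} below, with $\xi=0.07$ in the latter. The proportional strategy retains the share $\beta_1X(t)$ while it builds up the reserve, and $\beta_2X(t)$ afterwards.

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
$\kappa$&$\delta$&$P$&$\beta_1$&$\beta_2$&$\VX(0)/(1-a)$&$\VP(0)/(1-a)$&Ratio\\
\midrule
$10^{-2}$&$7\cdot10^{-4}$&$0.15$&$0.14$&$0.05$&$\le100$&$\ge122$&$\ge1.22$\\
$10^{-3}$&$7\cdot10^{-6}$&$0.014$&$0.015$&$0.005$&$\le102$&$\ge940$&$\ge9.2$\\
$10^{-4}$&$10^{-7}$&$0.002$&$0.002$&$0.0006$&$\le135$&$\ge9870$&$\ge73$\\
\bottomrule
\end{tabular}
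\caption{Bounds on the optimal values in three two-point models.}\label{tab}
\end{table}

At a loading of one percent, proportional reinsurance thus earns at least $22\%$ more than any excess-of-loss strategy. The single-layer contract can gain more at the same loading. For $\delta=5\cdot10^{-4}$ and $P=0.025$, Lemma \ref{lem:XLupper} gives $\VX(0)\le10.5(1-a)$, while \eqref{eq:layer} gives $\VA(0)\ge49.9(1-a)$.

\section{Proof of Main Results}\label{sec:proofs}

We write $\ell:=\ln(1/\kappa)$ throughout.

\subsection{Preliminary estimates}

The weights and dividend bounds enter through the function
\[
U(b):=\max\{aD_1+(1-a)D_2:\ D_1+D_2\le b,\ 0\le D_i\le\overline c_i/\delta\},\qquad b\ge0.
\]
It is concave and nondecreasing, with $U(0)=0$. Hence it is subadditive, and $U(tb)\le tU(b)$ for $t\ge1$. Also, $U(b)\le(1-a)b$, with equality if $\delta b\le\overline c_2$.

The expected discounted dividends of Line $i$ never exceed $\overline c_i/\delta$. Conditioning at $T_b$ and using the strong Markov property of $(N_1,N_2)$, we see that every strategy for $\mathcal K$ with initial reserve $x<b$ satisfies
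\begin{equation}\label{eq:split}
J(u)\le U\left(\E\int_{[0,\tau\wedge T_b)}e^{-\delta t}dC(t)\right)+\E[e^{-\delta T_b};T_b<\tau]\,V^{\mathcal K}(b).
\end{equation}
The last term is omitted if $b=\infty$.

For $0\le x\le b$, let $H(x,b)$ be the supremum of $\E[e^{-\delta T_b};T_b<\tau]$ over excess-of-loss strategies that start at $x$ and pay no dividends. Concatenating strategies gives $H(x,b')\ge H(x,b)H(b,b')$ for $x\le b\le b'$. Finally, set
\[
\nu:=\nu_1+\nu_2,\qquad \mu(b):=\int(y\wedge b)\,\nu(dy),\qquad\Phi(b):=\frac{\delta b+\mu(b)}p .
\]
The function $\Phi$ is continuous and concave, and increases strictly from $0$ to $\infty$. Define
\[
\Lambda:=\Phi^{-1}(1),\qquad m:=\frac{\delta\Lambda}p=1-\frac{\mu(\Lambda)}p .
\]
If $\kappa_1,\kappa_2\ge\kappa$, then $m\ge\kappa/(1+\kappa)$.

\begin{lemma}\label{lem:basic}
For $0\le x\le b$, we have:
\begin{itemize}
\item[(i)] $\VA(x)\le U(x+\Lambda)$;
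\item[(ii)] $\VX(x)\ge\frac12H(x,b)U(b)$, and in particular $\VX(x)\ge\frac12U(x)$;
\item[(iii)] $H(0,b)\ge1-\Phi(b)$;
\item[(iv)] $\VX(0)\ge\frac m8U(\Lambda)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $f(x)=(x+\Lambda)^+$, any pair $h$, and $x\ge0$,
\[
\Lc^hf(x)\le\sum_i\kappa_i\int y\,\nu_i(dy)+\int(y-\Lambda)^+\nu(dy)-\delta\Lambda=p-\mu(\Lambda)-\delta\Lambda=0.
\]
Apply Lemma \ref{lem:ver}(i) and \eqref{eq:split} with $b=\infty$.

(ii) Let $(D_1,D_2)$ attain $U(b)$. On reaching $b$, set both retentions to zero and pay dividends at the rates $\delta D_1$ and $\delta D_2$ for a time $1/\delta$. At time $T_b$, these payments are worth $(1-e^{-1})U(b)\ge U(b)/2$.

(iii) Without reinsurance or dividends, $X$ is a spectrally negative L\'evy process with Laplace exponent $\psi(t)=pt-\int(1-e^{-ty})\nu(dy)$. By \citet[Theorem 8.1]{kyprianou}, there is a continuous increasing function $W$ on $[0,\infty)$ whose Laplace transform is $1/(\psi(t)-\delta)$ for large $t$, and $\E[e^{-\delta T_b};T_b<\tau]=W(0)/W(b)$ when $X$ starts at $0$. Comparing Laplace transforms gives
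\[
pW(b)=1+\int_0^b\big(\delta+\nu((y,\infty))\big)W(b-y)\,dy\le1+p\,\Phi(b)W(b).
\]
Thus $W(0)=1/p$ and $W(0)/W(b)\ge1-\Phi(b)$.

(iv) We have $\Phi(\Lambda/2)\le1-m/2$ and $U(\Lambda/2)\ge U(\Lambda)/2$. Use (ii) and (iii) with $b=\Lambda/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:examples}}

\subsubsection*{Normalizing the model}

Multiply all claim frequencies and $\delta$ by $t$, all claim sizes and reserves by $\varepsilon$, and the bounds $\overline c_i$ by $\varepsilon t$. This change of units multiplies every value function by $\varepsilon$. We may therefore construct the examples with a discount rate of our choice and with $\overline c_2\ge p$. The prescribed data are recovered by choosing $t$ to match the discount rate and taking $\varepsilon$ small. We use
\begin{equation}\label{eq:twopoint}
\nu_i(\{1\})=\tfrac12,\qquad\nu_i(\{M\})=\tfrac q2,\qquad M>1,\qquad P:=qM.
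\end{equation}
With $\kappa_1=\kappa_2=\kappa$, we have $p=(1+\kappa)(1+P)$. Put $d:=p-1$.

\subsubsection*{Bounding every excess-of-loss strategy}

\begin{lemma}\label{lem:XLupper}
Let $z_0:=(1+q)\kappa/\delta$ and $\eta:=\kappa z_0/2$. If $z_0\ge1$ and $\eta<1$, then
\[
\VX(x)\le2(1-a)\left(1+\frac{d^2}\delta\right)\frac{z_0^\eta}{1-\eta}\,(1+x),\qquad x\ge0.
\]
\end{lemma}

\begin{proof}
Let $\rho:=2d+\delta/d$ and $g_0(z):=z+\frac d\delta(1-e^{-\rho z})$. Then $g_0'(0)=2(1+d^2/\delta)$ and
\begin{equation}\label{eq:g0}
\tfrac12g_0''(z)+d\,g_0'(z)-\delta g_0(z)=-\delta z+\left(d-\tfrac\rho2\right)e^{-\rho z}\le0,\qquad z\ge0.
\end{equation}
Set $r(z):=\max\{1,(z_0/z)^\eta\}$. Define $g(z):=\int_0^zr(s)g_0'(s)\,ds$ for $z\ge0$, and $g(z):=0$ for $z<0$. On $(0,\infty)$, both $r$ and $g_0'$ are convex, nonincreasing and at least $1$, so the same holds for their product $g'$. Let $-S(z)$ be the right derivative of $g'$ at $z>0$. Convexity of $g'$ gives
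\begin{equation}\label{eq:taylor}
g(z-k)\le g(z)-kg'(z)-\tfrac12k^2S(z),\qquad0\le k\le z.
\end{equation}
The product rule and monotonicity also give
\[
S\ge-rg_0'',\qquad g\ge rg_0,\qquad g(z)\ge zg'(z),\qquad S(z)\ge\eta g'(z)/z\quad\text{for }z<z_0.
\]

Let $f(x):=g(x+1)$ and $z:=x+1\ge1$. We claim that $\Lc^hf(x)\le0$ for every pair of retentions. Since the lines are identical, the generator for $(\pi_1,\pi_2)$ is the average of those for $(\pi_1,\pi_1)$ and $(\pi_2,\pi_2)$. It is enough to consider a common retention $\pi$.

If $\pi\le1$, every retained claim equals $\pi$, and \eqref{eq:taylor} gives
\[
\Lc^hf(x)\le(1+q)\left[\kappa\pi g'(z)-\tfrac12\pi^2S(z)\right]-\delta zg'(z).
\]
For $z\ge z_0$, this is nonpositive because $(1+q)\kappa\le\delta z$. For $z<z_0$, maximizing over $\pi$ bounds the first term by $(1+q)\kappa^2zg'(z)/(2\eta)=\delta zg'(z)$.

If $\pi>1$, the small claims are fully retained, the premium rate is at most $p$, and the jumps caused by large claims contribute a nonpositive term. By \eqref{eq:taylor} and \eqref{eq:g0},
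\[
\Lc^hf(x)\le d\,g'(z)-\tfrac12S(z)-\delta g(z)\le r(z)\left[d\,g_0'(z)+\tfrac12g_0''(z)-\delta g_0(z)\right]\le0.
\]

Lemma \ref{lem:ver}(i) now yields $\VX(x)\le(1-a)g(1+x)\le(1-a)(1+x)g(1)$. To finish, note that $g(1)\le g_0'(0)\int_0^1r(s)\,ds=g_0'(0)z_0^\eta/(1-\eta)$.
\end{proof}

\subsubsection*{Constructing a proportional strategy}

For $\beta\in(0,1)$ with $\beta p+\ln(1-\beta)>0$, define
\[
\gamma(\beta):=\frac{\delta+q}{\beta p+\ln(1-\beta)}.
\]
Suppose that both lines retain the share $\beta x$ at the reserve $x\in(0,1/\beta]$. For $\gamma=\gamma(\beta)$ and $f(x)=(x^+)^\gamma$, the inequality $e^t-1\ge t$ gives
\begin{equation}\label{eq:propsub}
\Lc^{h^x}f(x)\ge x^\gamma\left[\gamma\beta p+(1-\beta)^\gamma-1-q-\delta\right]\ge0.
\end{equation}
This computation is also valid for unequal loadings.

\begin{lemma}\label{lem:prop}
Let $0<\xi\le1$ and $0<\beta_2\le\beta_1<1$, with $\gamma_j:=\gamma(\beta_j)$ defined for $j=1,2$. Then
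\[
\VP(0)\ge(1-a)\,e^{-(1+q+\delta)\xi/p}\,(\xi\beta_1)^{\gamma_1}\left(\frac{\beta_2}{\beta_1}\right)^{\gamma_2}\frac1{\beta_2\gamma_2}.
\]
\end{lemma}

\begin{proof}
First retain everything until the reserve reaches $\xi$. This takes time $\xi/p$ if no claim arrives, which accounts for the exponential factor. Next retain the share $\beta_1X(t-)$ until the reserve reaches $1/\beta_1$. By \eqref{eq:propsub} and Lemma \ref{lem:ver}(ii), this stage contributes a factor of at least $(\xi\beta_1)^{\gamma_1}$.

Afterwards, retain the share $\beta_2X(t-)$, and let Line 2 pay dividends at the rate $p\le\overline c_2$ whenever $X=1/\beta_2$. The last assertion of Lemma \ref{lem:ver}(ii) gives the remaining factors.
\end{proof}

\subsubsection*{Choosing the parameters}

Take $\delta=\kappa^2\ell$ and $q=\kappa^2$, and let $\kappa\downarrow0$. Then $z_0\sim1/(\kappa\ell)$ and $\eta\sim1/(2\ell)$, so that $z_0^\eta/(1-\eta)\to\sqrt e$.

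For part 1, let $P=2\kappa\ell$. Then $d\sim P$ and $d^2/\delta\sim4\ell$, and Lemma \ref{lem:XLupper} gives
\[
\VX(x)\le(1-a)(8\sqrt e+o(1))\,\ell\,(1+x).
\]
Choose $\xi=1/\ell$, $\beta_1=P$ and $\beta_2=P/\sqrt\ell$. From $\beta p+\ln(1-\beta)=\beta d-\beta^2/2+O(\beta^3)$, we find
\[
\gamma_1\sim\frac1{2\ell},\qquad\gamma_2\sim\frac1{4\sqrt\ell},\qquad\frac1{\beta_2\gamma_2}\sim\frac2\kappa .
\]
Hence $(\xi\beta_1)^{\gamma_1}=(2\kappa)^{\gamma_1}\to e^{-1/2}$ and $(\beta_2/\beta_1)^{\gamma_2}\to1$. Lemma \ref{lem:prop} gives $\VP(0)\ge(1-a)(2e^{-1/2}-o(1))/\kappa$, which proves part 1.

For part 2, let $P=\kappa\sqrt\ell$. Now $d^2/\delta\to1$, so $\VX(x)\le(1-a)(4\sqrt e+o(1))(1+x)$. Under the contract $h(y)=(y-1)^+$, the small claims are fully ceded. Paying out the premium until the first large claim gives
\begin{equation}\label{eq:layer}
\VA(0)\ge(1-a)\frac{(1+\kappa)(P-q)}{\delta+q}.
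\end{equation}
The right-hand side is asymptotic to $(1-a)/(\kappa\sqrt\ell)$, which proves part 2. \qed

\subsection{Proof of Theorem \ref{thm:strict}}

Use the normalized model \eqref{eq:twopoint} with $P=512$ and $\overline c_2\ge p$. Then
\[
p=513\left(1+\frac{\kappa_1+\kappa_2}2\right)>256(\kappa_1+\kappa_2).
\]
Set $\gamma:=1/(2p)$ and $\delta=q:=(\kappa_1+\kappa_2)\gamma<1$. Since $p=\delta\Lambda+\mu(\Lambda)\le1+2\delta\Lambda$, we have $m\ge\frac14$ and $\Lambda\ge p/(4\delta)$. Lemma \ref{lem:basic}(iv) then gives $\VX(1)\ge(1-a)p/(128\delta)$.

Define $f(x):=\VX(1)\left(\frac{1+x}2\right)^\gamma$ for $x\ge0$, and $f(x):=0$ for $x<0$. On $[0,1]$,
\[
\gamma f\ge f'\ge\tfrac\gamma2\VX(1)\ge1-a.
\]
Fix $x\in[0,1)$ and consider the term of Line $i$ in \eqref{eq:gen} under the retention $\pi_i$. If $\pi_i\le x$, concavity of $f$ on $[0,1]$ bounds this term by $\frac{1+q}2\kappa_i\pi_if'(x)\le\kappa_i\gamma f(x)$. If $\pi_i>x$, every claim of that line causes ruin, and the term is at most $pf'(x)-f(x)/2\le0$. Thus $\Lc^hf\le0$ on $[0,1)$. Lemma \ref{lem:ver}(i) and \eqref{eq:split}, with $b=1$, give
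\[
\VX(\tfrac12)\le f(\tfrac12)=(3/4)^\gamma\,\VX(1).
\]

With combined contracts, the insurer can retain the share $X(t-)/2$ until the reserve reaches $1$, and then follow any excess-of-loss strategy. The exponent in \eqref{eq:propsub} for $\beta=\frac12$ is $2\delta/(p/2-\ln2)\le8\delta/p\le\gamma/32$. By Lemma \ref{lem:ver}(ii),
\[
\VC(\tfrac12)\ge2^{-\gamma/32}\,\VX(1)>(3/4)^\gamma\,\VX(1).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We return to arbitrary $\nu_1,\nu_2$ and $\kappa_1,\kappa_2\ge\kappa$. Define the reserve levels
\[
b_0:=\Phi^{-1}(\tfrac12),\qquad b_1:=\frac{\kappa^{3/2}p}\delta=\frac{\kappa^{3/2}\Lambda}m,\qquad b_2:=\kappa^{-1/4}b_1.
\]
If $\kappa\le2^{-10}$, then $b_1<b_2\le\kappa^{1/4}(1+\kappa)\Lambda\le\Lambda$.

For $\gamma\in(0,1)$, each coefficient of degree at least two in the binomial series of $(1-s)^\gamma$ lies in $[-\gamma(1-\gamma)/2,0]$. The quadratic coefficient equals $-\gamma(1-\gamma)/2$. Therefore,
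\begin{align}
(1-s)^\gamma&\ge1-\gamma s-\gamma(1-\gamma)s^2,&&0\le s\le\tfrac12,\label{eq:binlow}\\
(1-s)^\gamma&\le1-\gamma s-\tfrac12\gamma(1-\gamma)s^2,&&0\le s\le1.\label{eq:binup}
\end{align}

\subsubsection*{Building up the reserve with small retentions}

\begin{lemma}\label{lem:growth}
If $\kappa\le2^{-10}$ and $m\le\frac12$, then $H(0,b_1)\ge\sqrt\kappa\,\ell/128$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:basic}(iii) gives $H(0,b)\ge\frac12$ for $b\le b_0$. Since $\sqrt\kappa\,\ell\le1$, we may assume that $b_0<b_1$. Concavity of $\Phi$ gives $b_0\le\Lambda/2$, so $\mu(b_0)=p/2-\delta b_0\ge p/4$. As $\mu$ is concave and nondecreasing,
\begin{equation}\label{eq:mu}
\mu(\pi)\ge\frac p4\min\left\{\frac\pi{b_0},1\right\},\qquad\pi\ge0.
\end{equation}
Define $\gamma\in(0,1)$ and $\eta:=1-\gamma$ by
\[
\frac\eta\gamma=\frac{\kappa^2p}{16\,\delta b_0}=\frac{\sqrt\kappa\,b_1}{16\,b_0}.
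\]
This ratio exceeds $\sqrt\kappa/16$, so $\eta\ge\sqrt\kappa/32\ge\kappa$. Hence $\beta:=\kappa/(2\eta)\le\frac12$.

Let both lines use the retention $\beta x$ at the reserve $x>0$, and write $\mathcal A:=\Lc^{h^x}+\delta$ for the undiscounted generator. By \eqref{eq:binlow},
\[
\mathcal A\,x^\gamma\ge\gamma(\kappa-\eta\beta)x^{\gamma-1}\mu(\beta x)=\frac{\gamma\kappa}2x^{\gamma-1}\mu(\beta x),\qquad\mathcal A\,x\ge\kappa\mu(\beta x).
\]
We check that $f(x):=(x/b_1)^\gamma+x/b_1$ satisfies $\mathcal Af\ge\delta f$ on $(0,b_1]$. If $\beta x\le b_0$, then \eqref{eq:mu} gives
\[
\frac{\gamma\kappa}2\,\frac{\mu(\beta x)}x\ge\frac{\gamma\kappa^2p}{16\,\eta b_0}=\delta,
\]
so the inequality holds for each summand of $f$. If $\beta x>b_0$, then
\[
\mathcal Af(x)\ge\frac{\kappa p}{4b_1}=\frac\delta{4\sqrt\kappa}\ge2\delta\ge\delta f(x).
\]
Lemma \ref{lem:ver}(ii) yields $H(b_0,b_1)\ge\frac12(b_0/b_1)^\gamma$. Using $\gamma^\gamma\eta^\eta\ge\frac12$ and $e^t\ge2t$, we obtain
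\[
\left(\frac{b_0}{b_1}\right)^\gamma=\left(\frac{\sqrt\kappa\,\gamma}{16\,\eta}\right)^\gamma
=\sqrt\kappa\;\frac{\gamma^\gamma\eta^\eta}{16^\gamma}\;\frac{e^{\eta\ell/2}}\eta\ge\frac{\sqrt\kappa\,\ell}{32}.
\]
The result follows from $H(0,b_1)\ge H(0,b_0)H(b_0,b_1)$.
\end{proof}

\subsubsection*{Establishing the bound for arbitrary contracts}

By Lemma \ref{lem:basic}(i) and (ii), subadditivity of $U$, and monotonicity of $\VX$,
\begin{equation}\label{eq:reduce}
\VA(x)\le U(x)+U(\Lambda)\le\left(2+\frac{U(\Lambda)}{\VX(0)}\right)\VX(x).
\end{equation}
Note that $\kappa\sqrt\ell\le\frac12$ and $\kappa\ell\le\frac12$. If $m>\frac12$, Lemma \ref{lem:basic}(iv) bounds $U(\Lambda)/\VX(0)$ by $16$. If $\kappa>2^{-10}$, it gives the bound $8/m\le12/\kappa$, and $\ell<7$. In both cases, \eqref{eq:all} and \eqref{eq:comb} follow from \eqref{eq:reduce}.

Assume from now on that $\kappa\le2^{-10}$ and $m\le\frac12$. Lemmas \ref{lem:basic}(ii) and \ref{lem:growth} give
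\begin{equation}\label{eq:second}
\VX(0)\ge\frac{\sqrt\kappa\,\ell}{256}\,U(b_1)\ge\frac{\sqrt\kappa\,\ell}{256}\,\frac{b_1}\Lambda\,U(\Lambda)=\frac{\kappa^2\ell}{256\,m}\,U(\Lambda).
\end{equation}
Multiplying by the inequality in Lemma \ref{lem:basic}(iv) eliminates $m$:
\begin{equation}\label{eq:geo}
\VX(0)^2\ge2^{-11}\kappa^2\ell\,U(\Lambda)^2.
\end{equation}
Since $2^{11/2}<46$, this and \eqref{eq:reduce} prove \eqref{eq:all}.

\subsubsection*{Passing from a combined contract to an excess-of-loss contract}

\begin{lemma}\label{lem:transfer}
Let $\gamma\in(0,\frac12]$, $b>0$ and $\varphi(x):=(x^+)^\gamma$. Suppose that $\Lc^h\varphi(x_0)>0$ for some $x_0\ge b$ and some pair $h$ of combined contracts. Then there is $B\in[b,2\Lambda]$ such that
\[
B\,H(b,B)\ge\frac b{34\gamma}.
\]
\end{lemma}

\begin{proof}
For one of the two lines, say Line $i$,
\[
\int\left[\gamma(1+\kappa_i)\frac{h_i}{x_0}+\varphi\left(1-\frac{h_i}{x_0}\right)-1\right]d\nu_i>\frac\delta2 .
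\]
Write $h_i=\theta k$, where $k$ is an excess-of-loss contract and $\theta\in(0,1]$. Set $z:=x_0/\theta\ge b$, so that $h_i/x_0=k/z$. Define
\[
B:=\frac z\gamma,\qquad\alpha:=\kappa_i\int k\,d\nu_i+\int_{\{k>z\}}k\,d\nu_i,\qquad v:=\int_{\{k\le z\}}k^2d\nu_i,\qquad q:=\nu_i(\{k>z\}).
\]
By \eqref{eq:binup} and $\gamma\le\frac12$, the preceding inequality implies
\begin{equation}\label{eq:key}
\frac\alpha B>\frac\delta2+q+\frac v{4zB}.
\end{equation}
In particular,
\[
\frac{\delta B}2<\alpha-qB\le\kappa_i\int y\,\nu_i(dy)+\int(y-B)^+\nu_i(dy)\le p-\mu(B)\le p-\mu(B/2).
\]
Thus $\Phi(B/2)<1$, that is, $B<2\Lambda$.

Now let Line $i$ use $k$ at every reserve level, and let the other line use the retention zero. Call this pair $h^*$. Put $F(x):=e^{2x/B}-e^{-x/(4z)}$ for $x\in\mathbb R$, and $f:=F^+$. Then $f=F$ on $[0,\infty)$ and $f=0$ on $(-\infty,0)$. Using $f(x-k)\ge F(x-k)$ on $\{k\le z\}$ and $f(x-k)\ge0$ on $\{k>z\}$, we get, for $x\ge0$,
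\[
\Lc^{h^*}f(x)\ge\alpha F'(x)+\int_{\{k\le z\}}\big[F(x-k)-F(x)+kF'(x)\big]d\nu_i-(\delta+q)F(x).
\]
The function $e^{2x/B}$ is convex, and $e^t-1-t\le t^2$ on $[0,1]$. Therefore,
\[
\Lc^{h^*}f(x)\ge\left(\frac{2\alpha}B-\delta-q\right)e^{2x/B}+\left(\frac\alpha{4z}-\frac v{16z^2}\right)e^{-x/(4z)}.
\]
Both coefficients are positive by \eqref{eq:key}. Lemma \ref{lem:ver}(ii) and $b\le z$ now give
\[
H(b,B)\ge\frac{F(b)}{F(B)}\ge\frac{1-e^{-b/(4z)}}{e^2}\ge\frac{7b}{32e^2z}\ge\frac b{34z}.
\]
Multiplying by $B=z/\gamma$ completes the proof.
\end{proof}

\subsubsection*{Establishing the bound for combined contracts}

Define
\[
w:=\frac{\VX(0)}{\kappa\ell\,U(\Lambda)},\qquad\gamma:=\frac1{2^{18}w^2\ell}.
\]
If $w\ge1$, then \eqref{eq:comb} follows from \eqref{eq:reduce}. Suppose that $w<1$. Lemma \ref{lem:basic}(iv) then gives $m\le8\kappa\ell$. By \eqref{eq:geo}, $w^2\ell\ge2^{-11}$, so $\gamma\le2^{-7}$.

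We first show that the hypothesis of Lemma \ref{lem:transfer} fails for this $\gamma$ and $b=b_1$. If it held, the resulting level $B\le2\Lambda$ would satisfy $U(B)\ge BU(\Lambda)/(2\Lambda)$, and hence
\[
\VX(0)\ge\tfrac12H(0,b_1)H(b_1,B)U(B)\ge\frac12\cdot\frac{\sqrt\kappa\,\ell}{128}\cdot\frac{b_1}{34\gamma}\cdot\frac{U(\Lambda)}{2\Lambda}=\frac{\kappa^2\ell\,U(\Lambda)}{17408\,\gamma m}.
\]
Multiplying by the inequality in Lemma \ref{lem:basic}(iv) would give $\gamma w^2\ell\ge1/139264>2^{-18}$, contrary to the definition of $\gamma$.

It follows that $f(x):=((x+b_1)^+)^\gamma$ satisfies $\Lc^hf\le0$ on $[0,\infty)$ for every pair of combined contracts. Let $x\le b_1$, and apply Lemma \ref{lem:ver}(i) with $b=b_2$ and $\omega=f'(b_2)$. Every strategy with combined contracts satisfies
\[
\E\int_{[0,\tau\wedge T_{b_2})}e^{-\delta t}dC(t)\le\frac{f(b_2)}{f'(b_2)}\le\frac{2b_2}\gamma
\]
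and, since $\sqrt t\,e^{-t/4}\le1$ for $t\ge0$,
\[
\E[e^{-\delta T_{b_2}};T_{b_2}<\tau]\le\left(\frac{2b_1}{b_2}\right)^\gamma\le2e^{-\gamma\ell/4}\le\frac2{\sqrt{\gamma\ell}}=2^{10}w.
\]
Also, $\VC(b_2)\le U(b_2+\Lambda)\le2U(\Lambda)$. From \eqref{eq:split} and the first inequality in \eqref{eq:second}, we conclude that
\[
\VC(x)\le\frac{2\kappa^{-1/4}}\gamma U(b_1)+2^{11}w\,U(\Lambda)\le\left(\frac{2^9\kappa^{-3/4}}{\gamma\ell}+\frac{2^{11}}{\kappa\ell}\right)\VX(0).
\]
Here $1/(\gamma\ell)\le2^{18}$ and $\kappa^{1/4}\ell\le2$, so the expression in parentheses is at most $2^{29}/(\kappa\ell)$. This proves \eqref{eq:comb} for $x\le b_1$.

For $x>b_1$, Lemma \ref{lem:basic}(i) and (ii), together with $\Lambda/b_1=m\kappa^{-3/2}\le8\ell/\sqrt\kappa$, give
\[
\VC(x)\le\left(1+\frac\Lambda{b_1}\right)U(x)\le2\left(1+\frac{8\ell}{\sqrt\kappa}\right)\VX(x)\le\frac{40}{\kappa\ell}\,\VX(x).
\]
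The last step uses $\sqrt\kappa\,\ell^2\le16/e^2$. This completes the proof. \qed

\section{Conclusion}\label{sec:concl}

For two independent collaborating lines with cheap reinsurance, the reduction to pure excess-of-loss contracts does not carry over from the diffusion approximation to the CL model, even up to a constant factor. When both loadings are at least a small number $\kappa$, pure excess-of-loss reinsurance secures a fraction of order $\kappa\ln(1/\kappa)$ of the value of combined contracts, and a fraction of order $\kappa\sqrt{\ln(1/\kappa)}$ of the value of arbitrary per-claim contracts. Models with two claim sizes show that neither order can be improved.

We have not determined the best constants. It also remains open whether \eqref{eq:comb} holds for any number of lines with one constant, and how the orders change under a higher reinsurance loading or a penalty on the deficit at ruin.

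\appendix
\section{Proof of Lemma \ref{lem:ver}}\label{app}

\textit{Part (i).} Let $\sigma:=\tau\wedge T_b$. The process $X$ has finite variation, and only finitely many claims occur in bounded time intervals. We regard a lump-sum dividend as paid after any simultaneous claim. A dividend paid before $\sigma$ lowers $f(X)$ by at least $\omega$ times its amount, and one paid at $\sigma$ does not raise $f(X)$. The change-of-variables formula therefore gives
\[
e^{-\delta(t\wedge\sigma)}f(X(t\wedge\sigma))+\omega\int_{[0,t]\cap[0,\sigma)}e^{-\delta s}dC(s)\le f(x)+\int_0^{t\wedge\sigma}e^{-\delta s}\Lc^{h(s)}f(X(s))\,ds+\mathcal M(t),
\]
where
\[
\mathcal M(t):=\sum_{i=1}^2\int_{(0,t\wedge\sigma]}\int e^{-\delta s}\big[f(X(s-)-h_i(s,y))-f(X(s-))\big]\big(N_i(ds,dy)-ds\,\nu_i(dy)\big).
\]
Up to time $t$, the integrand is bounded in absolute value by $f(x+pt)$. Since the $\nu_i$ are finite, $\mathcal M$ is a martingale. The integral of the generator is nonpositive. The first term on the left is nonnegative, and it equals $e^{-\delta T_b}f(b)$ on $\{T_b\le t,\ T_b<\tau\}$. Taking expectations and letting $t\to\infty$ proves (i).

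\textit{Part (ii).} The Lipschitz condition ensures that the feedback rule determines a unique path between claims. Let $\zeta\le\tau$ be the first time at which $X$ lies to the left of $I$, so that $f(X(\zeta))=0$ on $\{\zeta<\infty\}$. After $\zeta$, the insurer retains all claims and pays no dividends.

Without dividends, the change-of-variables formula and $\Lc^{h^x}f(x)\ge0$ show that $e^{-\delta t}f(X(t))$, stopped at $\zeta\wedge T_b$, is a bounded submartingale. Letting $t\to\infty$ gives $f(x)\le f(b)\,\E[e^{-\delta T_b};T_b<\zeta]$, which implies the first assertion.

If the premium is paid out at $b$, then $C$ is continuous and increases only when $X=b$. The same formula gives
\[
f(x)\le\E\left[e^{-\delta(t\wedge\zeta)}f(X(t\wedge\zeta))\right]+f'(b)\,\E\int_0^{t\wedge\zeta}e^{-\delta s}dC(s).
\]
The first term on the right is at most $e^{-\delta t}\sup_If$. Letting $t\to\infty$ proves the second assertion. \qed

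\end{document}
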